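# Feature Learning through the Multiplier Floor in Non-convex Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for non-convex constrained distributionally robust optimization (DRO) keep the dual multiplier above a small floor $\lambda$, which changes the objective by $\mathcal O(\lambda)$. This paper asks whether it changes training just as little. We show that it does not, for cross-entropy networks trained by gradient flow over a Cressie-Read ball of radius $\rho$. Where training without a floor stops at the constant predictor, training with a floor continues. On the time scale $1/\lambda$, the hidden layers perform gradient ascent on the Cressie-Read statistic for the hypothesis that the features are orthogonal to the label. The robust loss first beats chance at time $(\tau_*+o(1))/\lambda$, where $\tau_*$ is the time this ascent needs to reach $\rho$. For a class of two-layer networks on separable data, a slowly varying floor $\lambda(t)\to0$ guarantees global convergence if and only if $\int\lambda(t)\,dt=\infty$. The gap can be exponential: we give a problem in dimension $d$ that one neuron learns with an arbitrarily small floor, while $e^{d/100}$ neurons never beat chance without one. The three theorems also hold for the smoothed conditional value at risk (CVaR).

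## 1 Introduction

A model fitted to the average training loss can perform poorly once the data distribution shifts. DRO guards against this by training on the worst distribution in a divergence ball around the training distribution $P_0$ (Duchi and Namkoong 2021):

$$\inf_x\Psi_0(x),\qquad \Psi_0(x)=\sup_{Q:\,D(Q\|P_0)\le\rho}\mathbb E_{S\sim Q}[\ell(x;S)].\tag{1}$$

Large-scale methods work with the dual of (1), which loses smoothness as the multiplier of the divergence constraint approaches zero. Zhang et al. (2024), who treat non-convex losses and the Cressie-Read family, therefore keep the multiplier above a floor $\lambda>0$. They bound the resulting change in the objective by $2\lambda\rho$ and take $\lambda$ proportional to the target accuracy.

For convex losses such a bound settles the matter, because both objectives can be minimized globally. For a neural network it says little about where training ends up. In this paper we ask: *as $\lambda\to0$, does training with the floor approach training without it, and if not, what does it approach?* We answer this for gradient flow with the dual variables solved exactly.

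### 1.1 Challenges and Contributions

- **The limit is singular.** At the constant predictor all losses are tied and the optimal multiplier is zero. The floor smooths this kink in a layer of width $\mathcal O(\lambda)$, and the layer stops being attracting exactly when training leaves it. We identify the motion inside the layer and the exact asymptotic exit time, for any smooth architecture with a linear output layer, under a rank condition (Theorem 1). We verify the condition for linear networks with many samples (Corollary 1).

- **Removing the approximation error requires a vanishing floor.** The floor is also what moves the features, and lowering it works against descent. We find a quantity that remains monotone as the floor decreases, and obtain a necessary and sufficient condition on slowly varying schedules (Theorem 2). The critical decay is $1/t$.

- **Width cannot replace the floor.** Without a floor, the failure persists at exponential width and with output weights of standard size. With small output weights it holds for every architecture whose initial features are not exponentially ill-conditioned. With a floor, one neuron succeeds in time $\mathcal O(\lambda^{-1}d\log d)$ (Theorem 3).

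### 1.2 Related Work

**Constrained DRO.** Floors appear in Levy et al. (2020), Qi et al. (2022) and Zhang et al. (2024). Jin et al. (2021) study penalized DRO and introduce the smoothed CVaR. For non-convex losses these works guarantee stationarity. To our knowledge, the effect of the floor on what is learned has not been studied.

**Networks with Robust Objectives.** It is known that a kink can stop training. Laurent and von Brecht (2018) show that a non-differentiable convex loss can create bad local minima in linear networks, and our Lemma 1 has the geometry of their example. Curi et al. (2020) observe nearly uniform predictions in CVaR training. Our results concern how the floor undoes this. Zhai et al. (2023) compare reweighting with average-loss training when features barely move. Li et al. (2024) and Cao et al. (2026) learn a robust neuron with a fixed output weight by dedicated primal-dual methods.

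**Slow Dynamics.** A small regularizer can cause slow motion along a set of minimizers. Attouch and Cominetti (1996) use a non-integrability condition to select among minimizers of a convex function. Boursier, Pesme and Dragomir (2025) describe a drift on the time scale $1/\lambda$ under weight decay $\lambda$. Our energy argument is in the same spirit, but here the drift carries the network out of a set of bad local minima.

**Learned versus Fixed Features.** We borrow the mixture of hard and easy inputs from Daniely and Malach (2020) and Malach et al. (2021). The near-orthogonality of periodic targets is used by Shamir (2018). The gradient bound on separable data follows the perceptron argument of Brutzkus et al. (2018).

## 2 Preliminaries and Problem Model

### 2.1 Notations

A sample is $S=(a,y)$ with $y\in\{\pm1\}$. We write $\mathbb E$ and $\|\cdot\|_k$ for the expectation and the $L^k$ norm under $P_0$, and $\|\cdot\|$ for the Euclidean norm. A *density* is a function $q\ge0$ with $\mathbb Eq=1$. Except in Lemma 1 and Theorem 3, $P_0$ is the empirical distribution of $N$ samples. Positive constants $c,C$ may change from line to line.

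### 2.2 Assumptions

The parameter is $x=(v,w)$, with output weights $v\in\mathbb R^m$ and a feature map $h_w(a)\in\mathbb R^m$. The margin and the loss are

$$Z_{v,w}=y\langle v,h_w(a)\rangle,\qquad \ell=\psi(Z_{v,w}),\qquad \psi(z)=\log(1+e^{-z}).$$

We assume that $h_w$ is $C^2$ in $w$. On bounded sets of $w$, it and its first two derivatives are dominated by a function of $a$ with finite moments of all orders. We call $(0,w)$ a *null predictor*. Its loss is the chance level $\log2$.

### 2.3 DRO Objective and Its Dual Form

Fix $k\in(1,2]$, $k_*=k/(k-1)$ and $\rho>0$. The Cressie-Read divergence is $D(q)=\mathbb E\varphi(q)$, where

$$\varphi(t)=\frac{t^k-kt+k-1}{k(k-1)},\qquad \varphi^*(t)=\frac{(1+(k-1)t)_+^{k_*}-1}{k}.$$

Let $\mathcal U$ be the set of densities with $D(q)\le\rho$. Equivalently, $\|q\|_k\le\omega:=(1+k(k-1)\rho)^{1/k}$. Define

$$\Psi_\lambda(x)=\max_{q\in\mathcal U}\{\mathbb E[q\ell]-\lambda D(q)\}.\tag{2}$$

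In the proof of their Lemma 1, Zhang et al. (2024) show that restricting the multiplier to $[\lambda,\infty)$ turns the dual value into $\Psi_\lambda+\lambda\rho$. They write $\lambda_0$ for our $\lambda$. From (2),

$$\mathbb E\ell\le\Psi_\lambda\le\Psi_0\le\Psi_\lambda+\lambda\rho.\tag{3}$$

For $\lambda>0$ the maximizer $q$ is unique and $\nabla\Psi_\lambda=\mathbb E[q\nabla\ell]$ is continuous. By Lagrange duality, $q$ maximizes $\mathbb E[q\ell]-\nu D(q)$ over all densities for some multiplier $\nu\ge\lambda$, with $\nu=\lambda$ if $D(q)<\rho$. Moreover, for some $\eta\in\mathbb R$,

$$q=(\varphi^*)'\big((\ell-\eta)/\nu\big).\tag{4}$$

### 2.4 Training Dynamics

The floor $\lambda(t)$ is either identically zero, or positive, $C^1$ and non-increasing. Put $\Lambda(t)=\int_0^t\lambda$. *Training* means an absolutely continuous solution of

$$\dot x=-\mathbb E[q_t\nabla\ell(x;S)],\qquad q_t\text{ a maximizer in (2)},\tag{5}$$

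for almost every $t$. On bounded sets, the functions $\mathbb E[q\ell]$ have Hessians bounded uniformly over $\mathcal U$. Thus for $\lambda\equiv0$, (5) is the subgradient flow of a locally weakly convex function and is well posed (Brézis 1973).

The function $s\mapsto\Psi_{\lambda(s)}(x(s))-\mathbb E[q_t\ell(x(s))]+\lambda(s)D(q_t)$ is minimized at $s=t$. Therefore

$$\tfrac{d}{dt}\Psi_\lambda=-\|\dot x\|^2-\dot\lambda D(q_t),\qquad \tfrac{d}{dt}(\Psi_\lambda+\lambda\rho)\le-\|\dot x\|^2.\tag{6}$$

In particular, $\|x(t)-x(0)\|^2\le t\,(\Psi_{\lambda(0)}(x(0))+\lambda(0)\rho)$. Convexity of $\psi$ gives

$$\ell\ge\log2-\tfrac12Z_{v,w},\qquad \langle v,\nabla_v\ell\rangle\ge\ell-\log2.\tag{7}$$

## 3 Analysis of the Null Predictor

In this section we first bound how far the features can move near a null predictor. We then introduce the function that directs this motion. All proofs are in the appendix.

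### 3.1 Sharpness and Feature Movement

Define the continuous function

$$\kappa(w)=\min_{\|e\|=1}\ \max_{q\in\mathcal U}\ \mathbb E[-qZ_{e,w}].$$

**Lemma 1.** *Suppose that on the ball $\|w-w(0)\|\le r$ we have $\kappa(w)\ge\kappa_0>0$, and $\|\mathbb E[q\nabla_w\ell]\|\le J\|v\|$ for all $v$ and $q\in\mathcal U$. Then $\Psi_0\ge\log2+\kappa_0\|v\|/2$ on this ball. Until $w(t)$ leaves it,*

$$\tfrac{d}{dt}\|v\|^2\le-\kappa_0\|v\|+2\rho\lambda,\qquad \|w(t)-w(0)\|\le\frac{J}{\kappa_0}\big(\|v(0)\|^2+2\rho\Lambda(t)\big).\tag{8}$$

*If $\lambda\equiv0$ and $J\|v(0)\|^2<\kappa_0r$, training stops at a null predictor by time $2\|v(0)\|/\kappa_0$.*

Thus null predictors with $\kappa>0$ form an attracting set of local minima of (1). The floor allows a further displacement of order $\Lambda(t)$.

### 3.2 The Cressie-Read Statistic

Define

$$R(w)=\min\{D(q):\ q\text{ a density},\ \mathbb E[q\,y\,h_w(a)]=0\}.$$

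This is the size of the smallest distribution shift that makes every feature orthogonal to the label. Up to scaling, it is the Cressie-Read test statistic for this moment condition (Baggerly 1998; Newey and Smith 2004). Let $q_w$ be its unique minimizer.

We call $w$ *regular* if $R(w)<\infty$ and the vectors $h_w(a_i)$ on the support of $q_w$ span $\mathbb R^m$. When $R(w)<\infty$, this is automatic if $N>m$ and any $m$ of the feature vectors are linearly independent.

**Lemma 2.** *The regular points form an open set. At each of them there is a unique $u_w\in\mathbb R^m$ such that $q_w$ minimizes $D(q)+\frac12\mathbb E[qZ_{u_w,w}]$ over all densities. On this set $R$ has the locally Lipschitz gradient*

$$\nabla R(w)=\tfrac12\,\mathbb E[q_w\nabla_wZ_{u,w}]\big|_{u=u_w}.\tag{9}$$

*If $w$ is regular and $R(w)<\rho$, then $\kappa(w)>0$.*

## 4 Training with a Floor

### 4.1 The Limit of a Small Floor

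For a constant floor $\lambda$, let $T_\lambda=\inf\{t:\Psi_0(x(t))<\log2\}$ be the time at which the true robust loss first beats chance.

**Theorem 1.** *Suppose that training without a floor reaches $(0,w^\circ)$ from $x(0)$ in finite time, where $R(w^\circ)<\rho$. The case $x(0)=(0,w^\circ)$ is allowed. Suppose that the solution of*

$$\bar w'(\tau)=\nabla R(\bar w(\tau)),\qquad \bar w(0)=w^\circ,$$

*first reaches $R=\rho$ at a finite time $\tau_*$ and is regular on $[0,\tau_*]$. Then $T_0=\infty$. For training from the same point with a constant floor $\lambda\downarrow0$,*

$$\lambda T_\lambda\to\tau_*,$$

*and for every $\tau\in(0,\tau_*)$,*

$$w(\tau/\lambda)\to\bar w(\tau),\qquad \Psi_\lambda(x(\tau/\lambda))=\log2-\lambda R(\bar w(\tau))+o(\lambda).$$

The features therefore travel a distance of order one while the loss is almost flat. Given $w^\circ$, the radius $\rho$ does not affect their path and only determines where the plateau ends. With the choice $\lambda=\epsilon/(8\rho)$ of Zhang et al. (2024), the plateau lasts $(8\rho\tau_*+o(1))/\epsilon$.

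**Corollary 1.** *Let $h_W(a)=Wa$ with $W\in\mathbb R^{m\times d}$. Suppose that $N\ge\omega^{k_*}d$, that any $d$ inputs are linearly independent, and that $\inf\Psi_0<\log2$. Then the hypothesis on $\bar w$ holds for every $W^\circ$ of rank $m$ with $0<R(W^\circ)<\rho$.*

**Example.** Take $k=2$ and one linear neuron with $\|w^\circ\|=1$. Let $ya$ have mean $\bar a$ and identity covariance. Assume $M:=\|\bar a\|^2/2>\rho$ and $2\rho\max_i\|y_ia_i-\bar a\|^2<1$. While $R\le\rho$, least squares gives

$$q_w=1-\frac{\langle w,\bar a\rangle\langle w,ya-\bar a\rangle}{\|w\|^2}>0,\qquad R(w)=\frac{\langle w,\bar a\rangle^2}{2\|w\|^2}.$$

The ascent preserves $\|w\|$ and satisfies $R'=4R(M-R)$. With $R_0=R(w^\circ)\in(0,\rho)$, we obtain

$$T_\lambda\sim\frac1{4M\lambda}\log\frac{\rho\,(M-R_0)}{R_0\,(M-\rho)}.$$

The proof of Theorem 1 rests on the following lemma, which also covers the boundary $R=\rho$. Define the normalized advantage

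$$A=(\log2-\Psi_\lambda)/\lambda.$$

**Lemma 3.** *Let $\lambda_n\downarrow0$ and $x_n=(v_n,w_n)$, where $w_n\to w$, $w$ is regular and $R(w)\le\rho$. Suppose that $\limsup\Psi_{\lambda_n}(x_n)\le\log2$ and $\nabla_v\Psi_{\lambda_n}(x_n)\to0$. Let $\nu_n\ge\lambda_n$ be the multiplier at $x_n$. Then*

$$-\nabla_w\Psi_{\lambda_n}(x_n)/\nu_n\to\nabla R(w).$$

*If $R(w)<\rho$, then $\nu_n=\lambda_n$ for large $n$, and $A_n\to R(w)$.*

### 4.2 Proof Sketch of Theorem 1

In the slow time $\tau=\lambda t$, equation (6) reads

$$A'=\|w'\|^2+\lambda^{-2}\|\nabla_v\Psi_\lambda\|^2.\tag{10}$$

Before $T_\lambda$, (3) gives $A\le\rho$. The rescaled paths are therefore precompact, and $\nabla_v\Psi_\lambda$ vanishes in the limit. Lemma 3 identifies the limit as $\bar w$ and shows that $A$ approaches $\rho$ at time $\tau_*$. If the plateau lasted longer, (10) would force the features to stand still at $\bar w(\tau_*)$. By Lemma 3, their speed there is at least $\|\nabla R\|>0$ in the limit, which is a contradiction.

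### 4.3 Vanishing Floors

Suppose that $\|a_i\|\le1$ and $y_i\langle\beta,a_i\rangle\ge\gamma>0$ for a unit vector $\beta\in\mathbb R^d$. Let $h_w(a)=(\sigma(\langle w_j,a\rangle))_{j\le m}$, where $\sigma\in C^2$, $\sigma(0)=0$ and $0<b\le\sigma'\le1$.

**Theorem 2.** *Let $v(0)=0$. Let the floor be positive, tend to zero, and satisfy $0\le-\dot\lambda\le\frac{b\gamma}{3N}\lambda$.*

*(a) If $\Lambda(\infty)=\infty$, then $\Psi_0(x(t))\to0$ for every width $m$ and almost every $w(0)$.*

*(b) Suppose that $m<d$, the inputs span $\mathbb R^d$, and $\sigma(s)/s$ has a limit as $|s|\to\infty$. If $\Lambda(\infty)<\infty$, then for a nonempty open set of $w(0)$ we have $\Psi_0(x(t))\ge\log2$ for all $t$.*

Both parts cover $\sigma(s)=s$ and $\sigma(s)=(s+\tanh s)/2$. In the setting of (b), the schedule $\lambda(t)\propto(1+t/t_0)^{-s}$ with $s>0$ and large $t_0$ succeeds from almost every $w(0)$ exactly when $s\le1$.

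### 4.4 An Exponential Separation

We now let $P_0$ be a population distribution. Put $p=\min\{\rho/2,1/3\}$ and draw a teacher $w_*\sim\mathcal N(0,I_d)$. The input is $a=(g,\alpha)$, with independent parts

$$g\sim(1-p)\,\mathcal N(0,I_d)+p\,\mathcal N(0,I_d/d),\qquad \alpha\sim\mathrm{Unif}[0,2\pi).$$

The label is $y=\operatorname{sign}\cos(\langle w_*,g\rangle+\alpha)$. We write $P_1$ and $\mathbb E_1$ for the first mixture component. The *cosine network* has features $\cos(\langle w_j,g\rangle+\alpha)$, independent initial weights $w_j(0)\sim\mathcal N(0,I_d)$, and any $\|v(0)\|\le K$.

**Theorem 3.** *Fix $K,\epsilon>0$. There are constants $c,C$, depending only on $k,\rho,K,\epsilon$, such that for $d\ge C$ each of the following holds with probability at least $1-e^{-cd}$.*

*(a) For a cosine network of width $m\le e^{d/100}$, we have $\Psi_0(x(t))\ge\log2$ as long as $\Lambda(t)\le c\sqrt d$. Without a floor, $v(t)=0$ for all $t\ge C$.*

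*(b) Take any architecture whose initial features $h$ do not depend on $w_*$ and satisfy*

$$0<\mathbb E_1\|h\|^2\le e^{d/5}\min_{\|e\|=1}\big(\mathbb E_1|\langle e,h\rangle|\big)^2.$$

*Without a floor, training from every small enough $v(0)$ stops at a null predictor.*

*(c) For the cosine network with $m=1$ and any constant floor $\lambda\in(0,1]$, we have $\Psi_0(x(t))\le\epsilon+\lambda\rho$ for all $t\ge C\lambda^{-1}d\log d$.*

By (a), the factor $1/\lambda$ in (c) is necessary.

## 5 Smoothed CVaR

Zhang et al. (2024) also apply the floor to the constrained smoothed CVaR. For $\mu\in(0,1)$, its divergence function has the conjugate

$$\varphi_s^*(t)=\mu^{-1}\log(1-\mu+\mu e^t).$$

Theorems 1–3 hold for it with two changes. Regularity also requires $0<q_w<1/\mu$, and $p$ is a small constant depending on $\mu$ and $\rho$. The proofs use the form of $\varphi$ only through the following facts.

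- The function $\varphi_s$ is continuous and strictly convex on $[0,1/\mu]$, with minimum $\varphi_s(1)=0$. Its conjugate is smooth with $(\varphi_s^*)''>0$.
- Every $q\in\mathcal U$ has $\|q\|_2\le\mu^{-1/2}$. Hölder's inequality thus applies with $k=2$ and $\omega=\mu^{-1/2}$.
- If $q=(\varphi_s^*)'(t)$, then $\varphi_s^*(t)=\mu^{-1}\log\frac{1-\mu}{1-\mu q}$. This is convex in $q$ and vanishes at $q=1$, which gives (16) below.
- If the mixture component is recorded with the sample, the distribution used for (13) below has density $0$ on the second component and $1+\mathcal O(p)$ on the first. By Jensen's inequality, its divergence is at most $p\varphi_s(0)+\mathcal O(p^2)\le\rho$.

## 6 Conclusion

In this paper we showed that the multiplier floor can decide whether constrained DRO learns at all. Near a null predictor it moves the features by gradient ascent on the Cressie-Read statistic, at a speed proportional to the floor. This suggests starting from a moderate floor and lowering it slowly, instead of fixing it at the target accuracy. Our results concern continuous time and exact dual variables. Finite steps, mini-batch noise and lagging dual updates may smooth the kink as well, and we have not analyzed them.

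## A Proof of Lemma 1

The first inequality in (7) gives $\Psi_0\ge\log2+\kappa_0\|v\|/2$. The second, together with (3), gives

$$-\langle v,\dot v\rangle\ge\mathbb E[q_t\ell]-\log2\ge\Psi_0-\lambda\rho-\log2\ge\tfrac{\kappa_0}2\|v\|-\lambda\rho.$$

This is the first part of (8). Integrating it yields $\kappa_0\int_0^t\|v\|\le\|v(0)\|^2+2\rho\Lambda(t)$. The second part follows from $\|\dot w\|\le J\|v\|$.

Under the last hypothesis of the lemma, $w$ never leaves the ball. Then $\|v\|$ decreases at rate at least $\kappa_0/2$ until it vanishes, and it stays zero. ∎

## B Proof of Lemma 2

Let $w$ be regular. For a unit vector $e$ and small $s>0$, put $q^e=q_w(1-sZ_{e,w})$. This is a density because $\mathbb E[q_wZ_{e,w}]=0$. By the spanning condition,

$$\mathbb E[-q^eZ_{e,w}]=s\,\mathbb E[q_wZ_{e,w}^2]\ge c\quad\text{for all unit }e.\tag{11}$$

If $R(w)<\rho$, then every $q^e$ lies in $\mathcal U$ for small $s$, so $\kappa(w)>0$.

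By (11), zero is interior to the convex set of vectors $\mathbb E[qyh_w]$. Hence a Lagrange multiplier for the moment condition exists, and

$$R(w)=-\min_{u,\eta}\big\{\eta+\mathbb E\varphi^*(-\tfrac12Z_{u,w}-\eta)\big\}.$$

The multipliers are the $u$-components of the minimizers. Each minimizer satisfies $q_w=(\varphi^*)'(-\frac12Z_{u,w}-\eta)$.

On the support of $q_w$, the function $(\varphi^*)''$ is positive near these arguments. On the same support, the vectors $(yh_w,1)$ span $\mathbb R^{m+1}$. Indeed, if $Z_{u,w}+\eta=0$ there, averaging against $q_w$ gives $\eta=0$, and then $u=0$.

The dual objective is therefore strongly convex near a minimizer, uniformly for nearby $w$. Its gradient is locally Lipschitz in $(u,\eta,w)$. So the minimizer is unique, persists for nearby $w$, and is Lipschitz in $w$. Its first-order conditions say that $(\varphi^*)'(-\frac12Z_{u,w}-\eta)$ is a feasible density, so this density equals $q_w$. It stays positive on the original support, which proves openness. The envelope theorem gives (9). ∎

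## C Proofs of Lemma 3, Theorem 1 and Corollary 1

**Proof of Lemma 3.** The convex functions $G_n(v)=\mathbb E[q_w\psi(Z_{v,w_n})]$ equal $\log2$ at zero. They converge locally uniformly to a strictly convex function minimized at zero. Since $q_w\in\mathcal U$, we have $G_n(v_n)\le\Psi_{\lambda_n}(x_n)+\lambda_n\rho\le\log2+o(1)$. Hence $v_n\to0$.

Let $q_n$ be the maximizer at $x_n$. If $v_n\ne0$, take $e=v_n/\|v_n\|$ in (11). For large $n$, (7) and the optimality of $q_n$ among all densities give

$$\log2+c\|v_n\|\le\mathbb E[q^e\ell]\le\mathbb E[q_n\ell]+\nu_nD(q^e)\le\log2+\|\nabla_v\Psi_{\lambda_n}\|\,\|v_n\|+C\nu_n.$$

Thus $u_n=v_n/\nu_n$ is bounded.

Let $(u,q)$ be a limit point of $(u_n,q_n)$. Along the corresponding subsequence, $(\ell-\log2)/\nu_n\to-\frac12Z_{u,w}$. So $q$ minimizes $D(q)+\frac12\mathbb E[qZ_{u,w}]$ over all densities. Also, $\nabla_v\Psi_{\lambda_n}\to0$ gives $\mathbb E[qyh_w]=0$. Therefore $q=q_w$, and $u=u_w$ by Lemma 2. The whole sequence converges, and

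$$-\nabla_w\Psi_{\lambda_n}/\nu_n=\mathbb E\big[q_n|\psi'|\,\nabla_wZ_{u_n,w_n}\big]\to\nabla R(w).$$

If $R(w)<\rho$, then eventually $D(q_n)<\rho$, so $\nu_n=\lambda_n$. In that case $A_n\to D(q_w)+\frac12\mathbb E[q_wZ_{u_w,w}]=R(w)$. ∎

**Proof of Theorem 1.** *Step 1: the fast phase.* Let $\tilde x$ be the trajectory without a floor, with $\tilde x(t_1)=(0,w^\circ)$. By Lemmas 1 and 2 it stays there. By (6), $T_0=\infty$.

Compare the maximizers at $x$ and $\tilde x$, using $\mathbb E[q_t\ell(x)]\ge\Psi_0(x)-\lambda\rho$ and a local Hessian bound $L$. This gives

$$\tfrac12\tfrac{d}{dt}\|x-\tilde x\|^2\le L\|x-\tilde x\|^2+\lambda\rho.$$

By Grönwall's inequality, $x\to\tilde x$ uniformly on $[0,t_1+1]$.

By (6), each point of the path $\tilde x$ either has $\Psi_0>\log2$ or is the local minimum $(0,w^\circ)$. Hence $T_\lambda>t_1+1$ for small $\lambda$. By (8), after time $t_1$ the norm $\|v\|$ falls at rate at least $\kappa_0/4$ whenever it exceeds $4\rho\lambda/\kappa_0$. So $\|v(t_1+1)\|=\mathcal O(\lambda)$.

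Move the time origin to $t_1+1$, which shifts $\tau$ by $\mathcal O(\lambda)$. Now $w(0)\to w^\circ$ and $A(0)\ge-C$.

*Step 2: the plateau.* Take any sequence $\lambda_n\downarrow0$. Let $w_n(\tau)$ be the feature path in slow time, stopped at $\lambda_nT_{\lambda_n}$. Up to that time $A_n\le\rho$, so (10) gives

$$\int\|w_n'\|^2\,d\tau\le C,\qquad \int_0^{\lambda_nT_{\lambda_n}}\|\nabla_v\Psi_{\lambda_n}\|^2\,d\tau\le C\lambda_n^2.$$

Pass to a subsequence along which:

- $\lambda_nT_{\lambda_n}\to\hat\tau\in[0,\infty]$;
- $w_n\to\hat w$ locally uniformly;
- $\nabla_v\Psi_{\lambda_n}\to0$ for almost every $\tau<\hat\tau$.

Consider times before $\hat\tau$ while $\hat w$ stays in the open set of regular points with $R<\rho$. Lemma 3 gives $w_n'\to\nabla R(\hat w)$ and $A_n\to R(\hat w)$ almost everywhere. The $L^2$ bound lets us integrate the first limit. By uniqueness for locally Lipschitz equations, $\hat w=\bar w$ on $[0,\min\{\hat\tau,\tau_*\}]$.

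Suppose $\hat\tau<\tau_*$. Then the features at the exit time converge to $\bar w(\hat\tau)$. Near this point $\kappa>0$, so $\Psi_0\ge\log2$ for every $v$. This contradicts the definition of $T_{\lambda_n}$. Hence $\hat\tau\ge\tau_*$. Since each $A_n$ is monotone and $R(\bar w)$ is continuous, $A_n\to R(\bar w)$ locally uniformly on $(0,\tau_*)$.

*Step 3: the exit.* Suppose $\tau_*<\tau_1<\hat\tau$. For every $\tau\in(0,\tau_*)$, (10) gives

$$\limsup_n\int_{\tau_*}^{\tau_1}\|w_n'\|^2\le\rho-R(\bar w(\tau)).$$

Letting $\tau\uparrow\tau_*$ shows that the integral tends to zero. So $\hat w\equiv\bar w(\tau_*)$ on $[\tau_*,\tau_1]$.

Lemma 3 applies at this point. Since $\nu_n\ge\lambda_n$, it gives $\liminf\|w_n'\|\ge\|\nabla R(\bar w(\tau_*))\|$ almost everywhere on $[\tau_*,\tau_1]$. This gradient is nonzero, because a non-constant solution of a locally Lipschitz equation cannot reach an equilibrium in finite time. Fatou's lemma gives a contradiction.

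Thus $\hat\tau=\tau_*$. Every sequence $\lambda_n$ has a subsequence with the stated limits, which proves the theorem. ∎

**Proof of Corollary 1.** By Hölder's inequality, every $q\in\mathcal U$ is positive on at least $\omega^{-k_*}N\ge d$ samples. So every $W$ of rank $m$ with $R(W)\le\rho$ is regular.

By (9), $\nabla R=\frac12u_W\mathbb E[q_Wya]^\top$. Since $W\mathbb E[q_Wya]=0$, the ascent preserves $WW^\top$. It therefore stays in a compact set of regular points while $R\le\rho$.

No $q\in\mathcal U$ has $\mathbb E[qya]=0$, since otherwise (7) would give $\Psi_0\ge\log2$ everywhere. By compactness, $\|\nabla R\|\ge c\|u_W\|$. Comparing $q_W$ with $q=1$ in Lemma 2 gives $R\le\frac12\mathbb EZ_{u_W,W}\le C\|u_W\|$. Hence $R'=\|\nabla R\|^2\ge cR^2$, and $\tau_*<\infty$. ∎

## D Proof of Theorem 2

**Part (a).** We have $\langle\beta,\dot w_j\rangle=v_j\mathbb E[q_t|\psi'|\sigma'\,y\langle\beta,a\rangle]$. Also, $|\psi'|=1-e^{-\ell}\ge\ell/(1+\ell)$. While $\Psi_\lambda\le1$, every loss is at most $N$, so

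$$\|\dot w\|\ge\frac{b\gamma}{2N}\,\mathbb E[q_t\ell]\,\|v\|.\tag{12}$$

*The advantage is monotone.* Put $\zeta=-\dot\lambda/\lambda$. Since $\lambda(D(q_t)-A)=\mathbb E[q_t\ell]-\log2$, equation (6) gives

$$\lambda\dot A=\|\dot x\|^2-\zeta\,(\mathbb E[q_t\ell]-\log2).$$

If $\mathbb E[q_t\ell]\le\log2$, the right side is at least $\|\dot x\|^2$. Otherwise (12) gives $\|\dot w\|\ge\zeta\|v\|$. By (7), the subtracted term is then at most $\zeta\|v\|\|\dot v\|\le\|\dot w\|\|\dot v\|$. In both cases

$$\lambda\dot A\ge\tfrac12\|\dot x\|^2.$$

As $A(0)=0$, it follows that $\Psi_\lambda\le\log2$ throughout. Hence this inequality and (12) hold at all times.

The map $w_j\mapsto\mathbb E[y\sigma(\langle w_j,a\rangle)]$ is strictly increasing along $\beta$. So $\dot v(0)=\frac12\mathbb E[yh_{w(0)}]\ne0$ for almost every $w(0)$, and then $A(1)>0$.

*The plateau ends.* Suppose that $A\le\rho$ at all times. By Cauchy-Schwarz,

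$$\|x(t)-x(0)\|^2\le\Lambda(t)\int_0^t\|\dot x\|^2/\lambda\le2\rho\Lambda(t).$$

By (3) and (7), $\lambda A\le\frac12\mathbb EZ_{v,w}\le\frac12\|v\|\|w\|$. Hence $\|v\|^2\ge c\lambda^2/(1+\Lambda)$ for $t\ge1$. For large $t$ we also have $\mathbb E[q_t\ell]\ge\log2-\lambda\rho\ge1/2$. Then (12) gives $\dot A\ge c\lambda/(1+\Lambda)$. The integral of the right side diverges, which is a contradiction.

*Convergence.* Thus $A>\rho$ at some time. From then on, the non-increasing function $\Psi_\lambda+\lambda\rho$ is at most $\log2-c$. By (3) and (7), $\|v\|\|w\|\ge c$. Since $\|w\|^2=\mathcal O(t)$, we get $\|v\|^2\ge c/t$.

If $\Psi_\lambda+\lambda\rho$ had a positive limit, (12) would give $\|\dot w\|^2\ge c/t$ for large $t$. This contradicts (6). So the limit is zero, and $\Psi_0\to0$ by (3).

**Part (b).** Let $\sigma_\infty\ge b$ be the limit of $\sigma(s)/s$. Choose $W\in\mathbb R^{m\times d}$ of rank $m$ with $W\mathbb E[ya]=0$. The features $\sigma_\infty Wa$ are regular, with $q_W=1$ and $R=0$. By Lemma 2, their value of $\kappa$ is some $\kappa_1>0$.

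As a function of the feature vectors, $\kappa$ is positively homogeneous. It is also $1$-Lipschitz in the norm $\max_i\|h(a_i)\|$. Since $h_{sW}/s\to\sigma_\infty Wa$, for large $s$ we have $\kappa(w)\ge s\kappa_1/4$ whenever $\|w-sW\|\le s\kappa_1/2$.

For $\|w(0)-sW\|<s\kappa_1/4$, apply Lemma 1 with $r=\kappa_0=s\kappa_1/4$ and $J=1$. If $(s\kappa_1/4)^2>2\rho\Lambda(\infty)$, the features never leave the ball. ∎

## E Proof of Theorem 3

**An adversary.** For a margin $Z$, put $\chi=\operatorname{sign}Z-\mathbb E_1\operatorname{sign}Z$ and $dQ=(1-p\chi)\,dP_1$. Since $P_0\ge(1-p)P_1$, the density of $Q$ satisfies

$$\mathbb Eq^2\le\frac{1+p^2}{1-p}\le1+2p.$$

Jensen's inequality under $Q$ gives $\mathbb Eq^k\le(1+2p)^{k-1}$. So $D(q)\le2p\le\rho$, and

$$\max_{q\in\mathcal U}\mathbb E[-qZ]\ge p\,\mathbb E_1|Z|-2|\mathbb E_1Z|.\tag{13}$$

**Margins of the cosine network.** Put $\theta_j=w_j-w_*$. Modulo $2\pi$, the angle $\langle w_*,g\rangle+\alpha$ is uniform and independent of $g$. Subtracting $\pi$ from it when $y=-1$ gives

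$$Z_{v,w}=\sum_jv_j\cos(B+\langle\theta_j,g\rangle),$$

where $B$ is uniform on $[-\pi/2,\pi/2]$ and independent of $g$.

**Part (a).** Condition on $w_*$. Let $n\in\mathbb Z^m\setminus\{0\}$ satisfy $\sum_j|n_j|\le4$. The vector $\sum_jn_j\theta_j(0)$ is Gaussian with covariance $\|n\|^2I_d$. By Anderson's inequality and the Chernoff bound, its norm is below $\sqrt d/2$ with probability at most

$$(e^{3/4}/4)^{d/2}\le e^{-0.3d}.$$

There are at most $(2m+1)^4\le81e^{0.04d}$ such vectors $n$. So with probability at least $1-e^{-cd}$, all of them satisfy $\|\sum_jn_j\theta_j\|\ge\sqrt d/4$ throughout the ball $\|w-w(0)\|\le\sqrt d/16$.

Fix such a $w$ and a unit vector $v$. For $l\le4$, expand $\mathbb E_1Z^l$ into complex exponentials, each indexed by a frequency vector $n$. The terms with $n=0$ sum to the $l$-th moment of $\sum_jv_j\cos B_j$, where the $B_j$ are independent and uniform on the circle. The other terms contribute at most $(\sum_j|v_j|)^le^{-d/32}\le m^2e^{-d/32}=o(1)$. Hence

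$$\mathbb E_1Z=o(1),\qquad \mathbb E_1Z^2=\tfrac12+o(1),\qquad \mathbb E_1Z^4\le\tfrac34+o(1).$$

By Hölder's inequality,

$$\mathbb E_1|Z|\ge(\mathbb E_1Z^2)^{3/2}(\mathbb E_1Z^4)^{-1/2}\ge6^{-1/2}-o(1).$$

So (13) gives $\kappa\ge p/3$ on the ball. For any $v$, any $q\in\mathcal U$ and any unit perturbation $(\Delta_j)_j$ of $w$,

$$|\langle\mathbb E[q\nabla_w\ell],\Delta\rangle|\le\omega\sum_j|v_j|\,\|\langle\Delta_j,g\rangle\|_{k_*}\le\omega\sqrt{k_*}\,\|v\|.$$

Lemma 1 with $\kappa_0=p/3$, $r=\sqrt d/16$ and $J=\omega\sqrt{k_*}$ proves (a).

**Part (b).** Write $y_w$ for the label function of the teacher $w$. The Fourier series of $\operatorname{sign}\cos$ gives

$$0\le\mathbb E_1[y_wy_{w'}]=\sum_{n=1,3,\dots}\frac{8}{\pi^2n^2}\,e^{-n^2\|w-w'\|^2/2}\le e^{-\|w-w'\|^2/2}.$$

Consider the operator $\mathbb E_{w_*}[y_{w_*}\otimes y_{w_*}]$ on square-integrable functions of the input under $P_1$. For independent teachers $w,w'$, its squared Hilbert-Schmidt norm is at most $\mathbb E_{w,w'}e^{-\|w-w'\|^2}=5^{-d/2}$. Hence

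$$\mathbb E_{w_*}\|\mathbb E_1[yh]\|^2\le5^{-d/4}\,\mathbb E_1\|h\|^2.$$

Let $s=\min_{\|e\|=1}\mathbb E_1|\langle e,h\rangle|$. By Markov's inequality, $\|\mathbb E_1[yh]\|<ps/2$ except with probability at most $4p^{-2}e^{-d/5}$. On this event (13) gives $\kappa(w(0))>0$. Lemma 1 then applies on a small ball.

**Part (c).** Put $\theta=w-w_*$, $r=\|\theta\|$, $\xi=\langle\theta,g\rangle$ and $\Theta=B+\xi$. Then $Z=v\cos\Theta$. With probability at least $1-e^{-cd}$ we have $r(0)^2\le3d$.

*Radial motion.* By (4), the weight $H=q_t|\psi'|$ is a non-negative function of $\cos\Theta$. Equation (5) gives

$$\tfrac12\tfrac{d}{dt}r^2=-v\,\mathbb E[H\,\xi\sin\Theta].\tag{14}$$

Within one mixture component, $\xi\sim\mathcal N(0,s)$ with $s=r^2$ or $s=r^2/d$. Let $G_s$ be the density of $\xi$ modulo $2\pi$. Integrate $\xi$ against its density over the set $(\vartheta-\frac\pi2,\vartheta+\frac\pi2)+2\pi\mathbb Z$. This shows that the conditional expectation in (14) equals $\int_{-\pi}^{\pi}HM_s\,d\vartheta$, where

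$$M_s(\vartheta)=\frac s\pi\sin\vartheta\,\big[G_s(\vartheta-\tfrac\pi2)-G_s(\vartheta+\tfrac\pi2)\big].$$

By Jacobi's triple product, $G_s(\vartheta)$ is a positive multiple of

$$\prod_{n\text{ odd}}\big(1+2e^{-ns/2}\cos\vartheta+e^{-ns}\big).$$

It is thus an increasing function of $\cos\vartheta$. Hence $M_s\ge0$ and $M_s(\pi-\vartheta)=M_s(\vartheta)$. Gaussian integration by parts gives $\int M_s=\frac2\pi se^{-s/2}$. In particular, $r$ is non-increasing while $v\ge0$.

*The sign of $v$.* While $r^2\le4d$, we have $\mathbb E\cos\Theta\ge\mu_0:=2pe^{-2}/\pi$. For $v\le0$, convexity in $v$ gives

$$\dot v\ge-\partial_v\Psi_\lambda(0,w)\ge\mu_0/2.$$

So $v<0$ only during an initial period of length at most $2K/\mu_0$. By (6), $x$ moves a distance $\mathcal O(1)$ in this period. Hence $r^2\le4d$ at all times.

*The size of $v$.* On $[-1,1]$ we have $\varphi^*(t)\le t+Ct^2$. For $0\le u\le\lambda$, Fenchel's inequality gives

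$$\Psi_\lambda(u,w)\le\log2+\lambda\,\mathbb E\varphi^*\Big(\frac{\ell-\log2}{\lambda}\Big)\le\log2-\frac{\mu_0u}2+\frac{Cu^2}\lambda.$$

Taking $u$ to be a small multiple of $\lambda$, we get $\Psi_\lambda(u,w(t))\le\log2-2c_1\lambda$ for all $t$, with a constant $c_1>0$. For any fixed $u$, convexity gives

$$\tfrac12\tfrac{d}{dt}(v-u)^2\le\Psi_\lambda(u,w)-\Psi_\lambda(v,w).\tag{15}$$

So $\Psi_\lambda\le\log2-c_1\lambda$ by time $C/\lambda$, and by (6) this persists. By (3) and (7), $v\ge2c_1\lambda$ from then on.

*Contraction.* By (4) and Fenchel's equality,

$$\Psi_\lambda\ge\mathbb E[q_t\ell]-\nu D(q_t)=\eta+\nu\,\mathbb E\varphi^*\big((\ell-\eta)/\nu\big)\ge\eta.\tag{16}$$

The last step is Jensen's inequality, since the integrand equals $(q_t^k-1)/k$.

Where $\cos\Theta\le0$, we have $\ell\ge\log2\ge\eta$. There $q_t\ge1$ and $H\ge1/2$. By symmetry, this half of the circle carries half of $\int M_s$. Keeping only the second mixture component in (14), we get

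$$\tfrac12\tfrac{d}{dt}r^2\le-2c_1\lambda\cdot\frac{p}{2\pi}\,\frac{r^2}{d}\,e^{-2}.$$

Thus $r$ is below any prescribed positive constant from a time $t_1=C\lambda^{-1}d\log d$ on.

*The loss.* By Hölder's inequality,

$$\Psi_\lambda(u,w)\le\omega\|\psi(u\cos B)\|_{k_*}+\omega\sqrt{k_*}\,ur.$$

Choose a large constant $u$, and then $t_1$, so that this is at most $\epsilon/2$ for all $t\ge t_1$. By (6), $(v(t_1)-u)^2\le Ct_1$. So (15) gives $\Psi_\lambda\le\epsilon$ within a further time $Ct_1/\epsilon$, and this persists. Finally, (3) gives $\Psi_0\le\epsilon+\lambda\rho$. ∎
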